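# Group Testing with a Deadline: Nonadaptive Splitting Has the Optimal Delay Exponent among Small-Overlap Prefix Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fast binary splitting approach to group testing, a test at level $\ell$ reads only the first $\ell$ bits of a label, so the scheme can run forever. We ask how many further levels $D$ must pass before the first $t$ bits of the infected labels can be announced. In our model, $ck$ tests are spent per level, the labels are uniformly random, and the decoder knows a name for each of the $k$ infected persons, which stands in for the leading bits. For every $c>1$ and $1\ll D\ll\sqrt k$, a splitting tree has per-person error at most $2^{-(\mathcal E(c)-\varepsilon)D}$, where $\mathcal E(c)=\max(c\ln2,\,2c\ln2-1)$. No prefix design in which any two tests share $o(D^{-2})$ infected persons in expectation has a larger exponent. The corner of $\mathcal E$ is exactly the scalar $\ln(2)^{-2}$ of Wang, Gabrys, and Guruswami. Above the corner, the exponent is attained with $O(k)$ expected operations per level. For all $c>1$, a variant of the design attains it with $k2^{O(D)}$.

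## I. Introduction

Group testing (GT) finds $k$ infected persons among $n$ by testing pools [4]. For $k=n^\theta$, the optimal number of nonadaptive tests is asymptotically the larger of $k\log_2(n/k)$ and $\ln(2)^{-2}k\ln k$ [5].

Price–Scarlett [2] and Cheraghchi–Nakos [3] (PCNS) made decoding fast by testing prefixes of the labels, one level at a time. Wang, Gabrys, and Guruswami [1] showed that slightly more than $k/\ln2$ tests per level suffice, or about $\ln(2)^{-2}k\ln n$ in total. At that scalar, the branching process of wrong prefixes becomes critical.

The testing rule in Phase I of these schemes makes no use of $n$. Only Phase II does: it stops the growth of the tree and cleans up the leaves. Suppose that the tree never stops, as when labels are locations of unlimited precision, or data streams sharing an OR channel. The newest bits are then always in doubt. *How far behind the tests must the decoder stay?* We have not seen this question asked.

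The answer has a short heuristic. Spend $ck$ tests per level and make half of them positive, so that a person joins $w=c\ln2$ tests per level. Other infected persons cover all of this person's tests over $D$ levels with probability $2^{-wD}$. One of $2^D$ rival continuations is also covered with probability about $\min(1,2^{D-wD})$. The product is $2^{-\mathcal E(c)D}$, where

$$\mathcal E(c):=\max(c\ln2,\ 2c\ln2-1).$$

We prove that this is the right exponent; see Table I. There are two difficulties. For $c<1/\ln2$, pruning fails and the infected persons must be decoded jointly. For the converse, a design may make its tests in bursts, let them lag behind the newest bit, or let rivals share tests, so the count of rivals above is not valid.

**Table I.** Per-person error exponents in the delay.

| scheme or bound | rates | exponent | expected operations per level |
|---|---|---|---|
| pruning alone, as in [1]–[3] (Section III) | $c>1/\ln2$ | $c\ln2-1$ | $O(k)$ |
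| Theorem 1(c) | $c>1$ | $\mathcal E(c)$ | $k2^{O(D)}$ |
| Theorem 2 | $c>1/\ln2$ | $\mathcal E(c)$ | $O(k)$ |
| Theorem 3(a), small overlap | all | $\le\mathcal E(c)$ | unlimited |
| Theorem 3(b), any overlap | all | $\le2c\ln2$ | unlimited |

The closest earlier work is on coding with a fixed delay. Random tree codes attain the random-coding exponent [8], and the converse of Pinsker [6] and Sahai [7] matches it for symmetric memoryless channels at high rates. Tree codes for a fixed number of multiaccess users appear in [9], [10]. Those results do not apply here, because $k$ grows and the interference is produced by the design itself. For block codes, the reliability of certain wideband channels is known at all rates [11], and our result is a fixed-delay relative of that fact. Theorem 2 adds the definite defectives (DD) rule [13] to a tree decoder. Related combinations, without a deadline, appear in [1], [12].

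Section II gives the model and the theorems, and Section III describes the tree. Sections IV, V, and VI prove one theorem each.

## II. Problem Statement and Main Results

A *person* is a pair $(\nu,x)$, with a *name* $\nu\in[0,1]$ and a *label* $x\in\{0,1\}^{\mathbf N}$. Let $\mu$ be the uniform measure on persons. The infected persons are $k$ independent samples from $\mu$. A test $\tau$ is a measurable set $A_\tau$ of persons, fixed in advance. It is positive if it contains an infected person.

In a *prefix design*, every test has a level $\ell\ge1$, and membership depends only on $\nu$ and $x_1,\dots,x_\ell$. The design has *rate* $c$ if, for every $\ell$, at most $ck\ell$ tests have level $\le\ell$. Its *overlap* is

$$\sup_{\tau\ne\tau'}k\,\mu(A_\tau\cap A_{\tau'}).$$

The decoder is told the $k$ infected names. Names idealize the first $O(\log k)$ bits of a label, which one run of [1] reveals at a one-time cost. From the outcomes of levels $\le t+D$, the decoder announces the first $t$ bits of the label behind each name. Let $p(t,D)$ be the expected fraction of infected persons for whom it errs or abstains.

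Throughout, $\log$ has base $2$, and

$$k\to\infty,\qquad D=D(k)\to\infty,\qquad D=o(\sqrt k).$$

Implicit constants may depend on fixed parameters such as $c$ and $\varepsilon$, but never on $t$. A hash evaluation or a pointer manipulation counts as one operation.

**Theorem 1** (Attaining the exponent). Fix $c>1$ and $\varepsilon>0$. For $k$ large enough, there is a splitting tree that

- (a) has rate $c$ and overlap $O(1/k)$, and depends on neither $t$ nor $D$, and
- (b) has a decoder with $p(t,D)\le2^{-(\mathcal E(c)-\varepsilon)D}$ for all $t$.

Moreover, (c) running one tree on each of $\Theta(k/D)$ groups of names gives the same rate and error bound with $k2^{O(D)}$ expected operations per level.

**Theorem 2** (Attaining it quickly). Fix $c>1/\ln2$ and $\varepsilon>0$. For $k$ large enough, there is a splitting tree of rate $c$ with a decoder that

- (a) uses $O(k)$ expected operations per level, amortized,
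- (b) never announces a wrong prefix, and
- (c) has $p(t,D)\le2^{-(\mathcal E(c)-\varepsilon)D}$ for all $t$.

**Theorem 3** (Converse). Fix $c>0$ and $\varepsilon>0$. Consider prefix designs of rate $c$ with arbitrary decoders. For $k$ large enough,

- (a) if the overlap is $o(D^{-2})$, then $p(t,D)\ge2^{-(\mathcal E(c)+\varepsilon)D}$ for some $t=O(D)$, and
- (b) whatever the overlap, $p(1,D)\ge2^{-(2c\ln2+\varepsilon)D}$.

Rates $c<1$ are impossible, because Fano's inequality gives $t\le c(t+D)+1+t\,p(t,D)$.

Now fix $c>1$ and require the expected number of mistakes, $k\sup_tp(t,D)$, to vanish. Among designs of overlap $o(1/\log^2k)$, the theorems show that the threshold for the delay is

$$D=\frac{\log k}{\mathcal E(c)}.$$

At this delay, Theorem 1(c) takes time polynomial in $k$ per level. For $1<c\le1/\ln2$, the deadline of bit $t$ falls after

$$ck(t+D)=ckt+\ln(2)^{-2}k\ln k$$

tests. So, as $c\to1$, the two terms whose *maximum* governs ordinary GT are *added*.

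In the vocabulary of [4], the tests are **nonadaptive**, **noiseless**, and **binary**, and $k$ is **known**. The error criterion is **per person**: Theorem 3 bounds the expected number of mistakes, not the probability that a mistake occurs.

## III. PCNS's Tree without an End

### A. The tests

A *splitting tree* has integer parameters $b$, $r$, and $M$. *Step* $i$ takes place at level $bi$ and consists of $r$ *layers* of $M$ tests each. A *node* of step $i$ is a name together with a string of length $bi$.

In each layer of its step, a node is hashed to one test, which we call its *ball*. The persons below the node join that test. The name seeds the hash function, so that for a random name all balls are independent and uniform.

The rate is $rM/(bk)$ and the overlap is $k/M^2$. Phase I of [1] is the case $b=r=1$ and $M=k/\ln(2-4\varepsilon)$.

### B. Lags

We consider only nodes with infected names. Such a node is *true* if its string is a prefix of that person's label, and *wrong* otherwise. Its *lag* is the number of wrong nodes on the path leading to it, itself included. At any step, a person has at most $2^{bd}$ nodes of lag $d$.

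At level $t+D$, the last completed step is $i=\lfloor(t+D)/b\rfloor$. Put

$$d_0:=i-\lceil t/b\rceil+1>D/b-1.$$

A node of step $i$ with lag less than $d_0$ has the correct first $t$ bits.

### C. Grow-and-prune

The *watch list* consists of the nodes of the current step whose paths have all their balls in positive tests. It is maintained by listing children and discarding those that meet a negative test.

If $M=\lceil k/\ln2\rceil$, a person has at most $(2^{b-r}+o(1))^d$ listed nodes of lag $d$ in expectation. Taking $r/b$ near $c\ln2$ gives the first row of Table I.

## IV. Decoding Jointly to Prove Theorem 1

Let $M=\lceil k/\ln2\rceil$. Choose $b$ and $r$ with $\ln2<r/b<c\ln2$ and with $r/b$ close to $c\ln2$. This gives (a). Since $2^{-b/r}>1/e$, we can fix $\gamma>1/e$ such that

$$\rho:=2^b\gamma^r<1.$$

Let $\eta>0$ be a small constant, and put $q=\lceil\eta k\rceil$ and $z=\eta^{-1/2}$.

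### A. One layer

**Lemma 4.** Let $K\in\{k-1,k\}$ and $0\le m\le K$. Let $B_0,B_1,B_2,F$ be the sets of tests hit by $K-m$, $m$, $m$, and $q$ independent balls. If $\eta$ is small and $k$ is large, then

$$\varphi(m):=\mathbb E\Bigl[\mathbf 1\{B_2\subseteq B_0\cup B_1\cup F\}\;z^{|B_2\setminus B_0|-|B_1\setminus B_0|}\Bigr]\le\gamma^m.$$

*Proof.* The case $m=0$ is trivial.

Suppose $m\ge\sqrt k$. Replace the four numbers of balls by Poisson variables with those means. Each equals its mean with probability at least $1/(3\sqrt k)$, and the tests become independent. So $\varphi(m)\le81k^2\psi^M$, where $\psi$ is the contribution of one test.

Put $h=1-e^{-m/M}\le1/2$ and $f=1-e^{-q/M}\le\eta$. A test contributes a factor other than $1$ only if it is missed by $B_0$ and hit by exactly one of $B_1,B_2$. Hence

$$\psi=1-e^{-K/M}h\,(2-z^{-1}-zf)\le1-h+\sqrt\eta\,h\le(1-h)e^{2\sqrt\eta\,h}.$$

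It follows that $\varphi(m)\le81k^2e^{-(1-2\sqrt\eta)m}\le\gamma^m$.

Suppose $1\le m<\sqrt k$. By bounded differences, $|B_0|\le(1/2+\eta)M$ except with probability $e^{-\Omega(k)}$. Assume this holds. Given $B_0,B_1,F$, each ball of $B_2$ contributes an expected factor at most

$$\frac{|B_0|+z(m+q)}M\le\frac12+\eta+\sqrt\eta.$$

Each successive ball of $B_1$ finds a new test outside $B_0$ with probability at least $1/2-2\eta$, so it contributes at most $1/2+2\eta+\sqrt\eta$. Altogether,

$$\varphi(m)\le(1/2+3\sqrt\eta)^{2m}+z^me^{-\Omega(k)}\le\gamma^m.\qquad\blacksquare$$

### B. Phase I: estimate everyone else

Fix an infected person, the *target*. In every layer $j$, the decoder throws $q-1$ fake balls. Let $Y_j$ be the set of tests that are positive or hold a fake ball. The fake balls and the target's true ball are the $q$ *noise balls*. Hiding the target among fake balls will keep the errors of this phase from concentrating on its tests.

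Consider tuples made of one node of step $i$ for each of the other $k-1$ persons. Keep those whose paths have all their balls in the sets $Y_j$. Choose one that hits the most tests in total, breaking ties by a fixed rule. This does not use the target's name.

The true tuple is kept. By Markov's inequality and Lemma 4, applied to the independent layers, a tuple with lags $(d_u)$ is kept and hits at least as many tests with probability at most $\gamma^{r\sum_ud_u}$. So the chosen tuple has total lag at least $\Gamma k$ with probability at most

$$\sum_{\sum_ud_u\ge\Gamma k}\rho^{\sum_ud_u}\le\rho^{\Gamma k/2}(1-\sqrt\rho)^{-k}\le e^{-k},\tag{1}$$

for a large constant $\Gamma$. Outside this event, at most $\eta^2k$ of the chosen paths are wrong at any given step, except in the last $\Gamma/\eta^2$ steps.

### C. Phase II: decode the target

Let $U_j$ be the set of tests in $Y_j$ that the chosen tuple does not hit. Among the target's paths whose balls all lie in the sets $Y_j$, output one with the most balls in the sets $U_j$.

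### D. Wrong-answer (WA) analysis

Call a layer *typical* if the others' true balls hit at most $(1/2+\eta)M$ tests and the noise balls hit at least $(1/2-3\eta)q$ further tests. Layers are typical independently, each with probability $1-e^{-\Omega(k)}$.

Call a typical layer *clean* if at most $\eta^2k$ chosen paths are wrong at its step. In a clean layer,

$$|Y_j|\le(1/2+2\eta)M,\qquad|U_j|\le q+\eta^2k\le\eta M,$$

and at least $(1/2-4\eta)q$ noise balls lie in $U_j$.

More than $\eta rd/2$ of the last $rd$ layers are atypical with probability at most $2^{rd}e^{-\Omega(kd)}$. Sum over $d$ and use (1). For $D$ large, except with probability $e^{-\Omega(k)}$, the following holds for all $d_0\le d\le i$: at most $\eta rd$ of the last $rd$ layers are unclean.

Condition on the other persons, on the target's label, and on the *unordered* noise balls of each layer. This fixes all $Y_j$ and $U_j$, and we assume that the preceding event holds. The target's true ball is now uniform among the $q$ noise balls, independently across layers. The balls of its wrong nodes remain independent and uniform.

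Fix $d\ge d_0$. Let $S$ count the last $rd$ layers in which the target's true ball lies in $U_j$. Given $S$, some rival of lag $d$ ties or wins with probability at most

$$2^{bd}z^{-S}\prod_j\frac{|Y_j\setminus U_j|+z|U_j|}M.$$

As in Gallager's bound [17], we may raise this to any power $\alpha\in(0,1]$. A clean factor is at most $1/2+3\sqrt\eta$, and an unclean one is at most $z$. Averaging over $S$, for $\eta$ small in terms of $\alpha$, gives

$$2^{\alpha bd}\,z^{\alpha\eta rd}\Bigl[(\tfrac12+3\sqrt\eta)^\alpha(\tfrac12+4\eta+z^{-\alpha})\Bigr]^{(1-\eta)rd}.$$

As $\eta\to0$, the $d$th root of this tends to $2^{-r-\alpha(r-b)}$. Take $\alpha=1$ if $r>b$, and $\alpha$ small otherwise. Then take $\eta$ small and sum over $d\ge d_0$. For all $k$ and $D$ larger than constants, we obtain

$$p(t,D)\le2^{-(\mathcal E(c)-\varepsilon/2)D}+e^{-\Omega(k)}.\tag{2}$$

### E. Time analysis

The optimal decoder is grow-and-prune on *tuples*. It keeps all $k$-tuples of nodes that reproduce the outcomes exactly. The posterior is uniform on this list, so it takes a plurality vote on each person's first $t$ bits. Being optimal, it satisfies (2).

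By Lemma 4 with $K=k$, a tuple with lags $(d_u)$ is on the list with probability at most $\gamma^{r\sum_ud_u}$. So the expected list size is at most $(1-\rho)^{-k}$ at every step. Each tuple has $2^{bk}$ children.

To make this affordable, let $k_0=\lceil\Gamma'D\rceil$ for a large constant $\Gamma'$, and let $\xi>0$ be small. Split $[0,1]$ into $\lceil(1+\xi)k/k_0\rceil$ equal groups. Give each group its own tree for $k_0$ persons, at rate $c/(1+2\xi)$. The total rate is at most $c$.

Abandon every group with more than $k_0$ infected names. This loses a given person with probability $e^{-\Omega(k_0)}$. Pad the other groups to size $k_0$ with simulated persons and decode them optimally.

Apply (2) with $k_0$ in place of $k$. For $\xi$ small and then $\Gamma'$ large, the error is at most $2^{-(\mathcal E(c)-\varepsilon)D}$. Each group costs $2^{O(D)}$ expected operations per level.

### F. Section wrap up

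Inequality (2) proves (b), since $D=o(k)$, and the grouping proves (c). The grouped design has overlap $\Theta(1/D)$. It is the single tree that lies in the class covered by Theorem 3(a).

## V. Confirming Nodes to Prove Theorem 2

We analyze any tree with $k/M\to\lambda>0$ such that $a:=1-e^{-\lambda}$ satisfies $2^ba^r<1$. Fix a small $\eta>0$ with

$$\rho:=2^b(a+\eta)^r<1.$$

### A. The decoder

Run grow-and-prune. Call a node *live* if it or one of its descendants is on the watch list. Call it *confirmed* if it is the only live node with a ball in some test. That test is positive, so it holds a true ball. True nodes are always live, so a confirmed node is true.

Announce a person's prefix if that person has only one live node at step $\lceil t/b\rceil$, or has a confirmed node at that step or later. Otherwise abstain. This proves (b).

### B. Time analysis

Let $a_j$ be the fraction of positive tests in layer $j$. The $a_j$ are independent with mean $a+o(1)$. So a person has at most $\rho^d$ listed nodes of lag $d$ in expectation, and each step creates $O(k)$ nodes in expectation.

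Delete a node when it has no live children left. For each test, store the number of live nodes in it and the XOR of their addresses. Do the same for each pair of a person and a step.

When a test's count is $1$ at the end of a step, mark that node and its ancestors, stopping at the first one already marked. Record each mark under its person and step. Every node is created, deleted, and marked at most once, and an announcement is a pointer to a node. This proves (a).

### C. Abstention analysis

Expose the randomness in three rounds:

1. the true balls;
2. for each ball of a wrong node, whether its test is positive;
3. the positions of those balls.

The first two rounds determine the live nodes. In the third, the balls of live wrong nodes are independent and uniform over the positive tests of their layers.

Let $Z$ count the listed nodes, of all persons, with lag at least $\eta d_0$. We first show that $Z$ is small.

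Except with probability $e^{-\Omega(k)}$, no listed node has lag above $k$, and $|a_j-a|\le\eta$ throughout the last $k$ steps. Fix true balls with the latter property. For $1\le d\le k$, a person's number of listed nodes of lag $d$ is dominated by generation $d$ of a branching process with binomial offspring of mean $\rho$. These numbers are independent over persons and lags, because they involve disjoint sets of wrong nodes.

For a small constant $\theta_0$ and all $\theta\in[0,\theta_0]$, the offspring's moment generating function is at most $\exp(\rho(e^\theta-1))\le\exp(\sqrt\rho\,\theta)$. By iteration, that of generation $d$ at $\theta_0$ is at most $\exp(\theta_0\rho^{d/2})$. The product over persons and over $\eta d_0\le d\le k$ is $e^{o(k)}$. Hence

$$Z\le\eta(a-\eta)M$$

except with probability $e^{-\Omega(k)}$.

Call a layer *old* if it belongs to the $m$th last step for some $\eta d_0\le m\le d_0$. There are at least $(1-\eta)rd_0$ old layers. Each has at most $Z$ live wrong nodes, since these have distinct descendants counted by $Z$. So, in the third round, the target's true test receives a live wrong ball with probability at most $\eta$, independently over the old layers.

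Let $I_j$ indicate that the target's true test in layer $j$ holds another true ball. Abstention requires a listed node of the target with lag at least $d_0$. It also requires that no old layer confirms the target's true node. Therefore

$$\begin{aligned}
p(t,D)&\le e^{-\Omega(k)}+\sum_{d=d_0}^{i}2^{bd}\,\mathbb E\Bigl[\prod_{\text{last }rd\text{ layers}}a_j\prod_{\text{old layers}}(I_j+\eta)\Bigr]\\
&\le e^{-\Omega(k)}+\frac{\rho^{d_0}}{1-\rho}(a+\eta)^{(1-\eta)rd_0}.
\end{aligned}$$

Here we used independence of the layers and $\mathbb E[a_j(I_j+\eta)]=a(a+\eta)+o(1)\le(a+\eta)^2$. As $\eta\to0$, the exponent per level tends to

$$\frac{2r}b\log\frac1a-1.\tag{3}$$

### D. Section wrap up

Take $a=1/2$ and $r/b>1$ slightly below $c\ln2$. Then (3) proves (c).

Formula (3) also covers Phase I of [1] with its parameters unchanged, where $b=r=1$ and $a$ is slightly below $1/2$. The exponent from pruning alone is $\log(1/(2a))$, which is close to $0$, whereas (3) exceeds $1$. So, even with the tree still growing, a delay of $\log k$ levels makes the expected number of abstentions vanish. That is the length of Phase II in [1].

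## VI. Disguising Two Labels to Prove Theorem 3

As in [5], [14], we look for a person whose tests are covered by others. A test that contains a Poisson$(\lambda)$ number of others is covered with probability $2^{-\omega}$, where $\omega=-\log(1-e^{-\lambda})$ is its *cost*. The standard inequality $\ln y\,\ln(1-y)\le\ln(2)^2$ says that

$$\lambda\omega\le\ln2.\tag{4}$$

### A. Any overlap

Except with probability $e^{-\Omega(k)}$, the other infected persons can be coupled to contain a Poisson process of intensity $(1-\eta)k\mu$. By (4), the target's tests of level $\le D+1$ have expected total cost at most $c(D+1)\ln2/(1-\eta)$. The same holds after its first bit is flipped.

By the Harris inequality for Poisson processes [16] and Jensen's inequality, both sets of tests are covered with probability at least $2^{-2c(D+1)\ln2/(1-\eta)}$. The decoder then fails on at least one of two equally likely labels. This proves (b).

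For (a), we first treat independently covered tests. We then show that small overlaps change the answer by a factor of only $2^{o(D)}$.

### B. Independently covered tests

Fix $w>0$ and a small $\eta>0$. Put

$$J=\lceil\eta D\rceil,\qquad D'=D+J,\qquad T=\lceil2D'/\eta\rceil.$$

Fix a name and a finite set of tests with costs $\omega_\tau\in(0,\infty)$. For a string $u$, let $\sigma(u)$ be the set of those tests of level $\le|u|$ that contain it. Write $\omega(\cdot)$ for total cost.

Let $\mathcal A\subseteq\{0,1\}^T$. Given $t$ and sets of tests $H$ and $C$, define the *class*

$$V_C(H)=\{u:\ u\text{ is a length-}(t+D)\text{ prefix of a member of }\mathcal A,\ \ \sigma(u)\setminus H=C\}.$$

If $H$ is covered, these tests cannot tell the members of a class apart. For a set $V$ of strings, let $e(V)$ be $|V|$ minus the largest number of its members that share a length-$t$ prefix. A decoder that gives one answer on all of $V$ fails on at least $e(V)$ members.

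**Lemma 5.** Suppose that $|\mathcal A|\ge\eta2^T$ and that $\omega(\sigma(x))\le wT$ for all $x\in\mathcal A$. Let $H^*$ contain each test independently with probability $2^{-\omega_\tau}$. If $D$ is large in terms of $w$ and $\eta$, then for some $t\le T-D$,

$$2^{-(t+D)}\,\mathbb E\sum_Ce(V_C(H^*))\ge2^{-(\max(w,\,2w-1)+O(\eta))D}.$$

The constant in $O(\eta)$ depends only on an upper bound on $w$.

*Proof.* We find a rival by resampling from a posterior, a device also used in [15]. Put

$$s=\min\bigl(1,(1-2\eta)/w\bigr),\qquad\beta=1-sw-\eta\ge\eta.$$

Let $F$ contain each test independently with probability $2^{-s\omega_\tau}$. Obtain $H^*$ from $F$ by keeping each test with probability $2^{-(1-s)\omega_\tau}$. Independently, draw $x$ uniformly from $\mathcal A$. Let $Y=F\cup\sigma(x)$, and let $\pi(\cdot\mid Y)$ be the posterior of $x$.

*Step 1: find a depth after which the posterior is spread out.* Let $S(\ell)=-\log\pi(x_1\cdots x_\ell\mid Y)$. This is nondecreasing in $\ell$, and $S(0)=0$. For every set $y$,

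$$\Pr\{Y=y\mid x\}\le2^{swT}\Pr\{F=y\}.$$

With probability at least $3/4$, the observed value $y$ of $Y$ satisfies $\Pr\{F=y\}\le4\Pr\{Y=y\}$. On this event, Bayes' rule gives

$$S(T)\ge\log|\mathcal A|-swT-2\ge(\beta+\eta)T-\log(4/\eta).$$

The last $D'$ bits take only $2^{D'}$ values. So, with probability at least $3/4$, we also have $S(T)-S(T-D')\le D'+2$.

When both events hold, $S(T-D')>\beta T$. Then any $\ell\in[0,T]$ minimizing $S(\ell)-\beta\ell$ is less than $T-D'$, and it satisfies

$$S(\ell+J)-S(\ell)\ge\beta J,\qquad S(\ell+D')-S(\ell)\ge\beta D'.\tag{5}$$

Hence some fixed $\ell<T-D'$ satisfies (5) with probability at least $1/(2T)$. Set $t=\ell+J$, so that $t+D=\ell+D'$.

*Step 2: draw a rival.* Let $v$ and $u$ be the prefixes of $x$ of lengths $\ell$ and $t+D$. Draw $u'$, of length $t+D$, afresh from $\pi(\cdot\mid v,Y)$. The law of $(u,u',Y)$ is symmetric in $u$ and $u'$, and $\sigma(u')\subseteq Y$.

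Condition (5) is a property of $(u,Y)$; call $u$ *good* when it holds. By Cauchy–Schwarz, $u$ and $u'$ are both good with probability at least $1/(4T^2)$. The probability that $u$ is good and that $u'$ shares its first $t$ bits is at most $2^{-\beta J}$.

Put $N=((1-\beta)D'+\eta D)/s$. A good $u'$ has conditional posterior at most $2^{-\beta D'}$, and $v$ has $2^{D'}$ extensions. Given $x$, a fixed extension $u'$ satisfies $\sigma(u')\subseteq Y$ with probability $2^{-s\omega(\sigma(u')\setminus\sigma(u))}$. Therefore

$$\Pr\{u'\text{ is good},\ \omega(\sigma(u')\setminus\sigma(u))>N\}\le2^{D'-\beta D'-sN}=2^{-\eta D}.$$

The same bound holds with $u$ and $u'$ exchanged.

Call the pair *useful* if $u$ and $u'$ differ within their first $t$ bits and both $\sigma(u)\setminus\sigma(u')$ and $\sigma(u')\setminus\sigma(u)$ cost at most $N$. For large $D$, the pair is useful with probability at least $1/(8T^2)$.

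*Step 3: cover the difference.* From now on, consider only tests of level $\le t+D$. Observe that $Y$ does not depend on $F\cap\sigma(x)$. So, given $(u,u',Y)$, the tests lie in $H^*$ independently, with probability

- $2^{-\omega_\tau}$ on $\sigma(u)$,
- $2^{-(1-s)\omega_\tau}$ on $Y\setminus\sigma(u)$, and
- $0$ elsewhere.

For a useful pair, the event $\sigma(u)\triangle\sigma(u')\subseteq H^*$ therefore has conditional probability at least $2^{-(2-s)N}$. Conditioned further on this event, the law of $H^*$ is symmetric in $u$ and $u'$.

Define a measure $Q$ by drawing $(u,u',Y)$, discarding it unless the pair is useful, and drawing $H^*$ from this last law. Then $Q$ is symmetric in $u$ and $u'$ and has mass at least $1/(8T^2)$. The actual joint law dominates $2^{-(2-s)N}Q$.

In each class, choose a most frequent length-$t$ prefix by a fixed rule, and call the members without that prefix *losers*. Under $Q$, the strings $u$ and $u'$ lie in one class, so at least one is a loser. By symmetry,

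$$\Pr\{u\text{ is a loser}\}\ge\frac{2^{-(2-s)N}}{16T^2}.$$

Under the actual law, $u$ is independent of $H^*$ and takes each value with probability at most $2^{-(t+D)}/\eta$. The number of losers is $\sum_Ce(V_C(H^*))$. Finally, $N=(w+O(\eta))D$ and $(2-s)w=\max(w,\,2w-1+2\eta)$. The lemma follows. $\blacksquare$

### C. Replacing independent tests by persons

Real tests are covered by persons, and each person covers many tests at once. The next lemma bounds the resulting loss. The bound is multiplicative, so it applies to rare events.

**Lemma 6.** Consider a Poisson process whose points are sets of at most $R$ tests from a finite collection, and let $H$ be the union of its points. Suppose that the points containing $\tau$ have intensity $\lambda_\tau\ge1/\Lambda$, and that those containing any two given tests have intensity at most $\delta$. Let $H^*$ contain each $\tau$ independently with probability $1-e^{-\lambda_\tau}$. Then, for every family $\mathcal W$ of sets of at most $R$ tests,

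$$\Pr\{H\text{ contains a member of }\mathcal W\}\ge e^{-2\delta\Lambda^2R^3}\Pr\{H^*\text{ contains a member of }\mathcal W\}.$$

*Proof.* We interpolate. For $\theta\in[0,1]$, let $X_\theta$ consist of the original points at $\theta$ times their intensity, together with singletons $\{\tau\}$ at intensity $(1-\theta)\lambda_\tau$. Say that a configuration *succeeds* if its union contains a member of $\mathcal W$. A success has a *certificate* of at most $R$ points. Let $f(\theta)$ be the probability that $X_\theta$ succeeds. We must compare $f(1)$ with $f(0)$.

If $X_\theta$ fails, let $P$ be the set of tests whose addition alone makes it succeed. Otherwise let $P=\varnothing$. Put $L=\sum_{\tau\in P}\lambda_\tau$, and let $U$ be the original intensity of the points that meet $P$. Then $U\le L\le RU$.

The derivative of a success probability with respect to the intensity of a point equals the probability that adding this point turns failure into success. Hence

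$$f'(\theta)\ge\mathbb E[U-L].$$

Apply Cauchy–Schwarz to $y\mapsto|y\cap P|$ under the original intensity. This gives

$$L^2\le U(L+\delta|P|^2)\le U(L+\delta\Lambda^2L^2).$$

Therefore $L-U\le\delta\Lambda^2UL\le\delta\Lambda^2RU^2$.

It remains to bound $\mathbb EU^2$. In $X_\theta$, the points that meet $P$ have intensity $\theta U+(1-\theta)L\ge U$. The Mecke equation [16] for a Poisson process $X$ of intensity $\kappa$ states that, for $g\ge0$,

$$\iint\mathbb E\,g(y,y',X)\,\kappa(dy)\kappa(dy')=\mathbb E\sum_{y,y'}g(y,y',X-y-y'),$$

where the sum is over ordered pairs of distinct points of $X$. So $\mathbb EU^2$ is at most the expected number of such pairs for which $X_\theta-y$ and $X_\theta-y'$ succeed but $X_\theta-y-y'$ fails.

Such pairs exist only if $X_\theta$ succeeds. One point of the pair must belong to a fixed certificate. After that point is removed, the other must belong to a fixed certificate of what remains. So there are at most $2R^2$ pairs, and $\mathbb EU^2\le2R^2f(\theta)$.

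We conclude that $f'\ge-2\delta\Lambda^2R^3f$. Integrating over $[0,1]$ proves the lemma. $\blacksquare$

### D. Trimming the design

Take a design of rate $c$ and overlap at most $\delta=o(D^{-2})$. Keep its tests of level $\le T$; there are at most $ckT$. Let

$$w=\frac{c\ln2}{(1-2\eta)(1-4\eta)},$$

and let $\Lambda$ be a large constant, chosen below.

Call a test *heavy* if $k\mu(A_\tau)>\Lambda$. Let $G$ be the set of persons who lie in at most $R:=\lceil\Lambda cT/\eta\rceil=O(D)$ non-heavy tests. Markov's inequality gives $\mu(G)\ge1-\eta$.

Put $\lambda_\tau=(1-2\eta)k\mu(A_\tau\cap G)$. Call a non-heavy test *moderate* if $\lambda_\tau\ge1/\Lambda$, and call all tests that are not moderate *extreme*. From here on, $\sigma$ lists only moderate tests, and $\omega_\tau=-\log(1-e^{-\lambda_\tau})$.

Except with probability $e^{-\Omega(k)}$, the other infected persons can be coupled to contain two independent Poisson processes:

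- the *bulk*, of intensity $(1-2\eta)k\mu$ restricted to $G$;
- the *reserve*, of intensity $\eta k\mu$.

Let $H$ be the set of moderate tests hit by the bulk. The reserve will cover the extreme tests.

The *reserve cost* of a person is the sum of $-\log(1-e^{-\eta k\mu(A_\tau)})$ over its extreme tests. Its integral over $G$ is at most

$$cT\sup_{\lambda\notin[2/\Lambda,\,\Lambda]}\lambda\log\frac1{1-e^{-\eta\lambda}}.$$

The supremum tends to $0$ as $\Lambda\to\infty$. Choose $\Lambda$ so that this bound is at most $\eta^2D$.

Call a person *admissible* if it lies in $G$, has reserve cost at most $\eta D$, and has $\omega(\sigma(x))\le wT$. By (4), the integral of $\omega(\sigma(x))$ over $G$ is at most $(1-4\eta)wT$. So, by Markov's inequality, admissible persons have measure at least $1-\eta-\eta-(1-4\eta)=2\eta$.

Consequently, for a set of names of measure at least $\eta$, the set $\mathcal A$ of admissible length-$T$ strings has $|\mathcal A|\ge\eta2^T$. Fix such a name, and take $t$ from Lemma 5.

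### E. WA analysis

Let $V_C^+$ consist of the members of $V_C(H)$ whose extreme tests of level $\le t+D$ are all hit by the reserve. Given the other infected persons, all members of $V_C^+$ produce the same outcomes up to level $t+D$. So a target with this name has error probability at least

$$2^{-(t+D)}\,\mathbb E\sum_Ce(V_C^+)-e^{-\Omega(k)}.\tag{6}$$

To use Lemma 6, we express $e$ through events with small certificates. Call a set of strings *split* if two of its members have different length-$t$ prefixes. For $0\le j\le T$, let $\mathcal S_j$ contain each string of length $t+D$ independently with probability $2^{-j}$. For every set $V$ of such strings,

$$\frac{e(V)}{50}\le\max_j\,2^j\Pr\{V\cap\mathcal S_j\text{ is split}\}\le e(V).\tag{7}$$

The upper bound holds because a split sample contains a member without the most frequent prefix.

For the lower bound, assume $e(V)\ge1$ and group $V$ by prefixes. The groups can be arranged in two parts, each of size at least $e(V)/4$. If the largest group has size at least $|V|/4$, take it as one part. Otherwise, collect groups until their total size first reaches $|V|/4$. Now choose $j$ with $2^j\le e(V)<2^{j+1}$. The sample meets both parts with probability at least $(1-e^{-1/4})^2>1/25$, which proves (7).

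Fix $C$ and a sample $\mathcal S$. We may assume $|C|\le R$, since otherwise the class is empty. We claim that

$$\begin{aligned}
\Pr\{V_C^+\cap\mathcal S\text{ is split}\}&\ge2^{-2\eta D}\Pr\{V_C(H)\cap\mathcal S\text{ is split}\}\\
&\ge2^{-2\eta D-o(D)}\Pr\{V_C(H^*)\cap\mathcal S\text{ is split}\}.
\end{aligned}\tag{8}$$

For the first inequality, condition on the bulk and pick two strings that witness the split. By the Harris inequality, the reserve covers their extreme tests with probability at least $2^{-2\eta D}$.

For the second, note that $V_C(H)\cap\mathcal S$ is split exactly when $H$ avoids $C$ and contains a set $(\sigma(u)\cup\sigma(u'))\setminus C$, where $u,u'\in\mathcal S$ are admissible prefixes that differ within $t$ bits and satisfy $C\subseteq\sigma(u)\cap\sigma(u')$. These sets have size at most $2R$. We compare the two conditions separately.

First,

$$\Pr\{H\cap C=\varnothing\}\ge\exp\Bigl(-\sum_{\tau\in C}\lambda_\tau\Bigr)=\Pr\{H^*\cap C=\varnothing\}.$$

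Second, given $H\cap C=\varnothing$, the bulk is a Poisson process on the persons who avoid $C$. Each remaining moderate test has intensity at least $\lambda_\tau-R\delta\ge(1-\Lambda R\delta)\lambda_\tau$. Apply Lemma 6 with $2R$ and $2\Lambda$. This passes to independent tests at the reduced intensities and loses a factor

$$\exp(-64\delta\Lambda^2R^3)=2^{-o(D)}.$$

The reduced independent model dominates $H^*\setminus C$ thinned with retention probability $1-\Lambda R\delta$. So restoring the intensities loses at most a factor $(1-\Lambda R\delta)^{2R}=1-o(1)$. For $H^*$, the two conditions are independent. This proves (8), uniformly in the name, $C$, and $\mathcal S$.

Multiply (8) by $2^j$, average over $\mathcal S_j$, and sum over $j$ and $C$. Applying (7) on both sides yields

$$\mathbb E\sum_Ce(V_C^+)\ge\frac{2^{-2\eta D-o(D)}}{50(T+1)}\;\mathbb E\sum_Ce(V_C(H^*)).$$

### F. Section wrap up

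By Lemma 5, the quantity (6) is at least $2^{-(\mathcal E(c)+O(\eta))D}$, where the implicit constant depends only on $c$. This holds on a set of names of measure at least $\eta$, with $t\le T$ depending on the name. Some single $t$ serves a set of names of measure at least $\eta/T=2^{-o(D)}$. Taking $\eta$ small proves Theorem 3(a).

We do not know whether the overlap condition can be removed. We also do not know whether $O(k)$ operations per level can attain $\mathcal E(c)$ when $1<c\le1/\ln2$.
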